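# A Short Proof of the Gap Identities in Support Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** List, Hush, Scovel and Steinwart showed that optimality bounds computed on the dual of a support vector machine (SVM) are also primal optimality bounds. We give a short proof that uses no duality theorem and no subdifferential calculus. For convex quadratic programs it consists of completing a square and one linear independence argument. For the L1-SVM, sorting replaces that argument. We also show that the existence claim in the abstract form of their theorem needs an additional hypothesis, and we prove the corrected statement.

## 1 Introduction

Let $(x_1,y_1),\dots,(x_\ell,y_\ell)\in X\times\{-1,1\}$ be a training set, let $k$ be a kernel on $X$ with reproducing kernel Hilbert space $\mathcal H$, and let $C>0$. The L1-SVM is the problem

$$\min_{(f,b,\xi)}\ \mathcal R(f,b,\xi):=\tfrac12\|f\|_{\mathcal H}^2+C\sum_{i=1}^\ell\xi_i\quad\text{s.t.}\quad \xi_i\ge0,\ \ y_i(f(x_i)+b)\ge1-\xi_i .\tag{1}$$

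With $K:=(y_iy_jk(x_i,x_j))_{i,j}$ and $e:=(1,\dots,1)$, its dual is

$$\min_{\alpha}\ W(\alpha):=\tfrac12\langle K\alpha,\alpha\rangle-\alpha\cdot e\quad\text{s.t.}\quad y\cdot\alpha=0,\ \ 0\le\alpha_i\le C .\tag{2}$$

Training algorithms solve (2) approximately, whereas statistical guarantees concern approximate solutions of (1). The conversion in [7] loses a square root in the accuracy. The main result of List, Hush, Scovel and Steinwart [11] is that nothing is lost if dual accuracy is measured by a suitable gap, which for quadratic programs is the $\sigma$-gap of [8, 12]. They state this for abstract problems (their Theorem 3), for convex quadratic programs (Lemmas 6 and 7, Corollaries 1 and 2), and for (1) (Corollary 3). Their proof computes the subdifferential of the dual function and imports two theorems: an attainment theorem based on directions of recession [15, Theorem 27.3], and linear programming duality.

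The $\sigma$-gap is also known as the Frank–Wolfe gap, and its interpretation as a duality gap appears in Hearn [6]. Reducing quadratic to linear duality goes back to Dorn [5]. Braun and Pokutta [3] identify the gap with a complementarity gap in one line, again by citing linear programming duality. Direct computations are given for SVMs in [16, Sec. 10.1] and for structural SVMs without offset in [10, App. B.2]. Bach [1] treats strongly convex problems. These computations do not settle the choice of the offset or, more generally, of unregularized variables coupled by constraints.

In this paper we prove all three forms of the result without either imported theorem. A single elementary lemma shows at once that a feasible choice of the unregularized variables exists, that a best choice exists, and that its gap is $\sigma$. The statement of the lemma is a form of linear programming duality. This is unavoidable, since the quadratic theorem contains that duality as the case $Q=0$, and we therefore prove the lemma in full.

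Its proof combines two known ideas. One is passing to a minimal subsystem, as in the proof of Farkas' lemma by Conforti, Di Summa and Zambelli [4] (see [17, Sec. 10]). The other is splitting a linear dependence by signs, as in Radon's proof of Helly's theorem [14]. The combination avoids the inductions of [2, 4], the closedness argument of [9], and the usual passage from Farkas' lemma to optimal values.

The abstract form requires a qualification. Its equality of gaps follows immediately from its hypothesis, here as in [11]. Its existence claim is false as printed (Example 1). We prove that claim under the conditions which the argument in [11] takes for granted. For quadratic programs we need only $\sigma<\infty$, as assumed in [11, Corollary 2], and for SVMs we need no assumption.

Section 2 contains the lemma and the abstract and quadratic theorems. Section 3 treats L1-SVMs and maximal violating pairs.

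## 2 Gaps for constrained problems

Let $U$ be a nonempty set, $\varphi:U\to\mathbb R$ and $c:U\to\mathbb R^m$. We study

$$\varphi^*:=\sup\{\varphi(u)\mid u\in U,\ c(u)\le0\}\tag{3}$$

and call $u$ *feasible* if $c(u)\le 0$. As in [11], put

$$L(u,\lambda):=\varphi(u)-\lambda\cdot c(u),\qquad\psi(\lambda):=\sup_{u\in U}L(u,\lambda),\qquad U_\lambda:=\{u\mid L(u,\lambda)=\psi(\lambda)\}.$$

Fix $\lambda\ge0$. Feasible points satisfy $\varphi(u)\le L(u,\lambda)\le\psi(\lambda)$, so $\varphi^*\le\psi(\lambda)$. Hence

$$\varphi^*-\varphi(u)\le\psi(\lambda)-\varphi(u)=-\lambda\cdot c(u)\qquad\text{for }u\in U_\lambda.\tag{4}$$

Let $\partial\psi(\lambda)$ be the set of $s$ with $\psi(\lambda+h)\ge\psi(\lambda)+s\cdot h$ for all $h\in\mathbb R^m$. For $u\in U_\lambda$ we have $\psi(\lambda+h)\ge L(u,\lambda+h)=\psi(\lambda)-c(u)\cdot h$, and thus

$$S_\lambda:=\{-c(u)\mid u\in U_\lambda\}\subseteq\partial\psi(\lambda).\tag{5}$$

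**Definition 1 ([11]).** *The backward and forward gaps of $\lambda\ge0$ are*

$$\overleftarrow G(\lambda):=\inf\{\lambda\cdot s\mid s\in S_\lambda,\ s\ge0\},\qquad\overrightarrow G(\lambda):=\inf\{\lambda\cdot s\mid s\in\partial\psi(\lambda),\ s\ge0\},$$

*where $\inf\emptyset=\infty$. The strict filling property holds for $\lambda$ if $S_\lambda=\partial\psi(\lambda)$.*

### 2.1 A lemma on linear inequalities

For $h\in\mathbb R^m$ and $I\subseteq\{1,\dots,m\}$ we write $h_I\in\mathbb R^I$ for the restriction of $h$ to $I$.

**Lemma 1.** *Let $V\subseteq\mathbb R^m$ be a subspace, $g\in\mathbb R^m$ and $\lambda\ge0$. Then*

$$\sup\{g\cdot h\mid h\in V,\ h\le\lambda\}=\inf\{\lambda\cdot s\mid s\in g+V^\perp,\ s\ge0\},\tag{6}$$

*and the infimum is attained if it is finite.*

*Proof.* Call the left side $\sigma$. For $h$ and $s$ as in (6) we have $g\cdot h=s\cdot h\le s\cdot\lambda$. So we may assume $\sigma<\infty$, and it suffices to find an admissible $s$ with $\lambda\cdot s\le\sigma$. Choose an inclusion-minimal $I\subseteq\{1,\dots,m\}$ such that

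$$g\cdot h\le\sigma\qquad\text{for all }h\in V\text{ with }h_I\le\lambda_I.\tag{7}$$

By minimality, for each $i\in I$ there is an $h^i\in V$ with $g\cdot h^i>\sigma$ and $h^i_j\le\lambda_j$ for all $j\in I\setminus\{i\}$.

We claim that the vectors $h^i_I$, $i\in I$, are linearly independent. Otherwise, splitting a dependence by signs and rescaling gives

$$\sum_{i\in I}a_ih^i_I=\sum_{i\in I}b_ih^i_I,\qquad a_i,b_i\ge0,\quad a_ib_i=0,\quad\sum_i b_i\le\sum_i a_i=1 .$$

For each $j\in I$ one of the two sides does not involve $h^j$. Since $\lambda_j\ge0$, their common $j$-th coordinate is at most $\lambda_j$. Then $h:=\sum_i a_ih^i$ satisfies $h_I\le\lambda_I$ and $g\cdot h>\sigma$, contradicting (7).

Consequently $h\mapsto h_I$ maps $V$ onto $\mathbb R^I$. If $h\in V$ and $h_I=0$, then (7) applies to all real multiples of $h$, so $g\cdot h=0$. On $V$, therefore, $g\cdot h$ is a linear function of $h_I$. This means that some $s\in g+V^\perp$ vanishes outside $I$. By surjectivity, (7) now says that $s_I\cdot x\le\sigma$ for every $x\in\mathbb R^I$ with $x\le\lambda_I$. Taking $x=\lambda_I$ gives $\lambda\cdot s\le\sigma$, and letting $x_i\to-\infty$ gives $s_i\ge0$. □

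### 2.2 The gaps under strict filling

The following is the corrected form of [11, Theorem 3].

**Theorem 1.** *Let the strict filling property hold for $\lambda\ge0$, and put $P:=\{s\in\partial\psi(\lambda)\mid s\ge0\}$.*

*(i) We have $\overleftarrow G(\lambda)=\overrightarrow G(\lambda)$.*

*(ii) A feasible $\hat u\in U_\lambda$ with $-\lambda\cdot c(\hat u)=\overrightarrow G(\lambda)$ exists if and only if $\lambda\cdot s$ attains its infimum on $P$. Every such $\hat u$ maximizes $\varphi$ over the feasible points of $U_\lambda$ and satisfies $\varphi^*-\varphi(\hat u)\le\overrightarrow G(\lambda)$.*

*(iii) The infimum is attained if $P$ is nonempty and either is a polyhedron or contains no half-line on which $\lambda\cdot s$ is constant.*

*Proof.* By hypothesis, $-c$ maps the feasible points of $U_\lambda$ onto $P$. Together with (4) this gives (i) and (ii).

If $P=\{s\ge0\mid Bs\ge q\}$, apply Lemma 1 to the affine space $\{(s,Bs-q)\mid s\in\mathbb R^m\}$ and the vector $(\lambda,0)$. In the other case, fix $s^0\in P$ and consider the closed convex set $T:=\{s\in P\mid\lambda\cdot s\le\lambda\cdot s^0\}$. Suppose $s^n\in T$ and $\|s^n\|\to\infty$. A limit point $r$ of $(s^n-s^0)/\|s^n-s^0\|$ then gives a half-line $\{s^0+tr\mid t\ge0\}\subseteq T$. On it $\lambda\cdot s$ stays in $[0,\lambda\cdot s^0]$ and so is constant, which is excluded. Hence $T$ is compact and the infimum is attained. □

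The proof of [11, Lemma 5] takes both nonemptiness and the half-line condition for granted. Each can fail, and the existence of $\hat u$ can fail with it.

**Example 1.** (a) Let $U=\mathbb R$, $\varphi(u)=-u^2/2$ and $c(u)=1-u$. Then $\psi(\lambda)=\lambda^2/2-\lambda$ and $S_0=\{-1\}=\partial\psi(0)$. However, $U_0=\{0\}$ contains no feasible point.

(b) Let $U=\{u\in\mathbb R^2\mid u_1>0,\ u_1u_2\ge1\}$, $\varphi(u)=-u_1$, $c(u)=-u$ and $\lambda=(1,0)$. Then $U_\lambda=S_\lambda=U$ and $\psi(\lambda+h)=\sup_{u\in U}h\cdot u$. As $U$ is closed and convex, $\partial\psi(\lambda)=U$, so strict filling holds. Both gaps equal $\inf_{u\in U}u_1=0$, which is not attained.

### 2.3 Quadratic programs and the σ-gap

Now let $U$ be a Hilbert space, $w\in U$, $d\in\mathbb R^m$, and let $A:U\to\mathbb R^m$ be continuous and linear. Let $Q:U\to U$ be nonnegative and selfadjoint, with a continuous inverse $Q^{-1}$ on $(\ker Q)^\perp$. We consider (3) with

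$$\varphi(u)=-\tfrac12\langle Qu,u\rangle+\langle w,u\rangle,\qquad c(u)=Au-d .$$

If $w-A^*\mu$ is not orthogonal to $\ker Q$, then $L(\cdot,\mu)$ is unbounded above on $\ker Q$ and $\psi(\mu)=\infty$. Otherwise put $u_\mu:=Q^{-1}(w-A^*\mu)$. Completing the square shows that $\psi(\mu)<\infty$ and

$$L(u,\mu)=\psi(\mu)-\tfrac12\langle Q(u-u_\mu),u-u_\mu\rangle .\tag{8}$$

For $\lambda\ge0$ with $\psi(\lambda)<\infty$ let $g:=d-Au_\lambda$. This is the vector denoted by $\nabla\psi(\lambda)$ in [11]. The $\sigma$-gap is

$$\sigma(\lambda):=\sup\{g\cdot(\lambda-\mu)\mid\mu\ge0,\ w-A^*\mu\perp\ker Q\}.$$

**Theorem 2.** *Let $\lambda\ge0$ and $\psi(\lambda)<\infty$. Then the strict filling property holds for $\lambda$, and*

$$\sigma(\lambda)=\overrightarrow G(\lambda)=\overleftarrow G(\lambda)=\inf\{\lambda\cdot(g-Az)\mid z\in\ker Q,\ g-Az\ge0\}.\tag{9}$$

*If $\sigma(\lambda)<\infty$, the last infimum is attained. For every minimizer $\hat z$, the point $\hat u:=u_\lambda+\hat z$ is feasible, maximizes $\varphi$ over the feasible points of $U_\lambda$, and satisfies*

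$$\varphi^*-\varphi(\hat u)\le\sigma(\lambda).$$

*Proof.* Let $V:=(A\ker Q)^\perp$, so that $\psi$ is finite exactly on $\lambda+V$. For $h\in V$ and $t\in\mathbb R$, equation (8) with $u=u_\lambda$ and $\mu=\lambda+th$ reads

$$\psi(\lambda+th)=\psi(\lambda)+t\,g\cdot h+\tfrac12t^2\langle A^*h,Q^{-1}A^*h\rangle .\tag{10}$$

Taking small $t$ of both signs shows that every $s\in\partial\psi(\lambda)$ satisfies $s\cdot h=g\cdot h$. Also by (8), for $z\in\ker Q$ we have $u_\lambda+z\in U_\lambda$, and $-c(u_\lambda+z)=g-Az$. With (5) we obtain

$$g+V^\perp\subseteq S_\lambda\subseteq\partial\psi(\lambda)\subseteq g+V^\perp .$$

So strict filling holds, and the last three quantities in (9) equal the right side of (6). The substitution $h=\lambda-\mu$ shows that $\sigma(\lambda)$ is the left side. Lemma 1 gives (9) and attainment, and the assertions about $\hat u$ follow from (4). □

*Remark 1.* Theorem 2 contains Lemmas 6 and 7 and Corollaries 1 and 2 of [11]. The last of these omits $Q^{-1}$ in the formula for $\hat u$. Unlike their Lemma 7, the theorem does not assume that the backward gap is finite.

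## 3 Applications to SVM training

### 3.1 L1-SVMs

Problem (1) is a quadratic program as in Section 2.3, with $U=\mathcal H\times\mathbb R\times\mathbb R^\ell$, $\varphi=-\mathcal R$, and $Q$ the projection onto $\mathcal H$. Put $f_\alpha:=\sum_iy_i\alpha_ik(x_i,\cdot)$. For $\lambda=(\alpha,\beta)$, where $\beta$ belongs to the constraints $\xi\ge0$, the reproducing property gives

$$L((f,b,\xi),\lambda)=W(\alpha)-\tfrac12\|f-f_\alpha\|_{\mathcal H}^2+b\,y\cdot\alpha+(\alpha+\beta-Ce)\cdot\xi .$$

Thus the points $\lambda\ge0$ with $\psi(\lambda)<\infty$ are the pairs $(\alpha,Ce-\alpha)$ with $\alpha$ feasible for (2), and for these $\psi(\lambda)=W(\alpha)$. In particular, the optimal value of (1) satisfies $\mathcal R^*\ge-W(\alpha)$. By (9) and (10), the forward and backward gaps both equal

$$\sigma(\alpha):=\max\{\nabla W(\alpha)\cdot(\alpha-\alpha')\mid\alpha'\text{ feasible for (2)}\}.$$

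We now construct the corresponding primal point explicitly, without Lemma 1. Let $\ell_+$ and $\ell_-$ be the numbers of positive and negative labels, and put

$$v_i:=y_i\nabla W(\alpha)_i=f_\alpha(x_i)-y_i,\qquad p_i:=\begin{cases}\alpha_i&\text{if }y_i=1,\\ C-\alpha_i&\text{if }y_i=-1.\end{cases}$$

The map $\alpha\mapsto p$ is a bijection from the feasible set of (2) onto $\{p\in[0,C]^\ell\mid\sum_ip_i=C\ell_-\}$. Write $[t]^+:=\max(t,0)$, and for $b\in\mathbb R$ define $\xi_i(b):=[y_i(b-v_i)]^+$ and

$$\Gamma(b):=\sum_{i=1}^\ell\Big(p_i[v_i-b]^++(C-p_i)[b-v_i]^+\Big).\tag{11}$$

The gap $G(\alpha)$ in [11, Eq. (19)] is $\inf_b\Gamma(b)$.

**Theorem 3.** *Let $\alpha$ be feasible for (2). For every $b\in\mathbb R$ the point $(f_\alpha,-b,\xi(b))$ is feasible for (1), and*

$$\mathcal R(f_\alpha,-b,\xi(b))-\mathcal R^*\le\Gamma(b).$$

*Moreover, $\min_b\Gamma(b)=\sigma(\alpha)$. The minimum is attained at every $b$ that weakly separates the $\ell_-$ smallest of $v_1,\dots,v_\ell$ from the others.*

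*Proof.* Feasibility holds because $\xi_i(b)=[1-y_i(f_\alpha(x_i)-b)]^+$. Using $\|f_\alpha\|_{\mathcal H}^2-\alpha\cdot e=\sum_i\alpha_iy_iv_i$ and $y\cdot\alpha=0$ we find

$$\mathcal R(f_\alpha,-b,\xi(b))+W(\alpha)=\sum_i\Big(\alpha_iy_i(v_i-b)+C[y_i(b-v_i)]^+\Big)=\Gamma(b),$$

where the last equality holds term by term. Since $\mathcal R^*\ge-W(\alpha)$, the bound follows.

Next let $\alpha'$ be feasible, with image $p'$. Since $\sum_ip_i=\sum_ip_i'$ and $0\le p'_i\le C$,

$$\nabla W(\alpha)\cdot(\alpha-\alpha')=\sum_i(v_i-b)(p_i-p_i')\le\Gamma(b).$$

Take $p'_i=C$ for the indices of the $\ell_-$ smallest $v_i$, breaking ties arbitrarily, and $p'_i=0$ otherwise. If $v_i\le b$ on the first group and $v_i\ge b$ on the second, equality holds term by term. □

*Remark 2.* Choosing a minimizer $b$ gives [11, Corollary 3]. With the sign convention of (11), which is that of their Eq. (19), the offset of the classifier is $-b$.

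### 3.2 Maximal violating pairs

Assume that both labels occur, since otherwise $\alpha=0$ is the only feasible point. Maximal violating pair algorithms stop once $\hat t-\hat b\le\varepsilon$, where

$$\hat t:=\max\{v_i\mid p_i>0\},\qquad\hat b:=\min\{v_i\mid p_i<C\}.$$

The next result contains the bound $C\ell\varepsilon$ of [11, Lemma 8].

**Corollary 1.** *If $\hat t-\hat b\le\varepsilon$ and $b\in[\hat b,\hat t]$, then*

$$\mathcal R(f_\alpha,-b,\xi(b))-\mathcal R^*\le C\ell_-(\hat t-b)+C\ell_+(b-\hat b)\le C\max(\ell_+,\ell_-)\,\varepsilon .$$

*At one endpoint of the interval the middle expression is at most $C\min(\ell_+,\ell_-)\,\varepsilon$.*

*Proof.* The $i$-th term of (11) is at most $p_i(\hat t-b)+(C-p_i)(b-\hat b)$. Sum over $i$, using $\sum_ip_i=C\ell_-$ and $\sum_i(C-p_i)=C\ell_+$, and apply Theorem 3. □

## 4 Conclusion and open problems

For convex quadratic programs, the passage from dual to primal optimality bounds rests on the completed square (8) and on Lemma 1. For L1-SVMs the best offset is the negative of an order statistic of the residuals $v_i$, and the identity between the gaps can be checked term by term.

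It is asked in [11] whether strict filling is necessary for the relation between the gaps. At a single $\lambda$ it is not. If $U$ in Example 1(b) is replaced by $\{(0,0),(1,1)\}$, both gaps are zero and attained, although $S_\lambda$ is not convex. We do not know a useful characterization of the problems whose gaps agree at every $\lambda\ge0$.
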